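\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\com}{\mathbb{C}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\calc}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{State Observers for Multimachine Power Systems with Lossy Lines\\ That Do Not Measure the Rotor Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observer of Bobtsov, Ortega, Nikolaev and Schiffer for the lossy multimachine flux-decay model needs all rotor angles, all network parameters and an excitation condition. We show how to dispense with the angles, keeping only the excitation voltages and the active and reactive powers. The machine constants are known, and the network is connected, with a nonsingular admittance matrix and nonzero self-admittances. When the network is known, no excitation condition is needed: for any bounded input and almost every initial state, the internal voltages are recovered exactly at all positive times and the speeds exponentially. This observer may have exponential size, and is analyzed without noise. An example shows that no observer can handle every initial state. When the network is unknown, we add to the input a probing signal of arbitrarily small amplitude and sufficiently high frequency. An observer of quadratic size then converges exponentially, from any initialization, along every bounded trajectory with Lipschitz nominal input and voltages bounded away from zero. At a fixed probing frequency and amplitude it tolerates small measurement noise.
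\end{abstract}

%=====================================================================
\section{Introduction}
\label{sec1}

Excitation controllers and wide-area monitoring schemes use generator states that are not measured directly. Dynamic state estimation is meant to supply them, see \citep{zhao19}. Most of the available estimators are variants of the Kalman filter whose convergence is checked only by simulation.

A design with a global convergence proof for the flux-decay model with lossy lines was given in \citep{BOBetal}, and placed in a general framework in \citep{ORTetal}. It combines a parameter estimation based observer with dynamic regressor extension and mixing. It recovers the internal voltages and the speeds from the excitation voltages, the active and reactive powers and the \emph{rotor angles}. The network must be known, and a scalar signal $\Delta$ must fail to be square integrable, or have enough energy in the finite-time version. In \citep{BOBetal} the measurement of the angles is acknowledged to be unlikely in practice, and its removal is called a ``daunting task''. The meaning of the condition on $\Delta$ and the case of uncertain lines are also left open there.

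Later work avoids the angles by using other sensors. With the terminal voltage and current of a phasor measurement unit, each machine can be treated separately. This was done for the third-order model in \citep{LORetal}, for the fourth-order model in \citep{BOBfourth}, and with saliency and stator losses in \citep{BOBsalient}. These observers are decentralized, and some of them need no excitation. The extra signals change the problem, however: in the model considered here, the internal voltage is simply the apparent power divided by the current magnitude. Rank tests such as the one of \citep{KANNET} apply to general sensor sets, but certify only local observability of a given instance. We are not aware of a global or almost global result that uses only the powers and the excitation voltages.

This paper gives such results, for connected networks with a nonsingular admittance matrix and nonzero self-admittances.
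\begin{enumerate}
\item For a known network, we remove from \citep{BOBetal} both the angle measurements and the excitation condition. The input may be any bounded piecewise continuous signal, for instance a constant. The voltages are obtained exactly for all $t>0$, except from a null set of initial states (Proposition~\ref{pro1}). Some exceptional set is unavoidable (Section~\ref{sec4}).
\item With a small and sufficiently fast probing signal, we also remove the exceptional set and the knowledge of the network. Convergence is exponential along bounded trajectories with Lipschitz nominal input and voltages bounded away from zero (Proposition~\ref{pro2}). Without any excitation this problem has no solution, even with measured angles (Lemma~\ref{lem2}).
\end{enumerate}
If the network is passive and the active power of each machine stays positive and away from zero, the same probing lets us drop the reactive power too. Exact convergence is then proved for a probing frequency that grows without bound (Proposition~\ref{pro3}).

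Several tools are borrowed. Selecting one model from a bank through monitoring signals is the principle of supervisory observers \citep{CHOetal}. The algebraic counting of power flow solutions goes back to \citep{BAIBYR}. Extracting a ``virtual output'' by signal injection was formalized in \citep{COMetal}, see also \citep{YIetal}. Observers that are reset from a window of data appear in \citep{KARJIA}. The new ingredients are two properties of the power system. First, a false power flow solution cannot have magnitudes that are independent of the true angles, so it generically violates the voltage dynamics. Second, homogeneity and reciprocity turn the virtual output into linear equations for the voltages that contain no network parameter.

Section~\ref{sec2} states the model and the problem. Section~\ref{sec3} contains the observers and their proofs. Section~\ref{sec4} works out a two-machine example, and Section~\ref{sec5} lists open questions.

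%=====================================================================
\section{System Model and State Observer Problem Formulation}
\label{sec2}

Throughout, $\jj^2=-1$, the symbols $\circ$ and $|\cdot|$ denote the entrywise product and modulus, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Estimation errors are written $\tilde{(\cdot)}:=\hat{(\cdot)}-(\cdot)$.

We use the Kron-reduced model of \citep[Eqs.~(1)--(3)]{BOBetal}, with $n>1$ machines:
\begin{equation}
\label{sys}
\dot\delta_i=\omega_i,\qquad
\dot\omega_i=-D_i\omega_i+P_i-d_iP_{ei},\qquad
\dot E_i=-\frac{E_i}{\tau_i}-b_iI_{di}+u_i .
\end{equation}
Here $\delta_i$ is the rotor angle, $\omega_i$ the speed deviation, $E_i$ the internal voltage and $\tau_iu_i$ the excitation voltage. The machine constants $D_i,P_i,d_i,\tau_i,b_i$ are positive. The powers are $P_{ei}=E_iI_{qi}$ and $Q_{ei}=E_iI_{di}$, with
\begin{align*}
I_{qi}&=G_{mii}E_i+\sum_{k\ne i}E_kY_{ik}\sin(\delta_{ik}+\alpha_{ik}),\\
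I_{di}&=-B_{mii}E_i-\sum_{k\ne i}E_kY_{ik}\cos(\delta_{ik}+\alpha_{ik}),
\end{align*}
where $\delta_{ik}:=\delta_i-\delta_k$, $Y_{ik}=Y_{ki}\ge0$ and $\alpha_{ik}=\alpha_{ki}$.

Define the complex symmetric admittance matrix $\bY$ and its rotated version $N$ by
\[
\bY_{ii}:=G_{mii}+\jj B_{mii},\qquad \bY_{ik}:=\jj Y_{ik}e^{-\jj\alpha_{ik}}\ \ (i\ne k),\qquad N_{ik}:=\bY_{ik}e^{-\jj\delta_{ik}} .
\]
Then $I_q-\jj I_d=NE$. With $V_i:=E_ie^{\jj\delta_{i1}}$, the powers are collected in
\begin{equation}
\label{s}
s:=P_e-\jj Q_e=E\circ(NE)=\sigma(V),\qquad \sigma(V):=\bar V\circ(\bY V).
\end{equation}
The voltage equation can also be written as
\begin{equation}
\label{local}
\dot E=f(E,Q_e)+u,\qquad f_i(E,Q_e):=-\frac{E_i}{\tau_i}-\frac{b_iQ_{ei}}{E_i}.
\end{equation}

We always take $u$ bounded, piecewise continuous and right-continuous. As in \citep{BOBetal}, we consider trajectories along which the voltages are positive and bounded. The speeds are then bounded as well.

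\begin{assum}
\label{ass1}
The signals $u$, $P_e$ and $Q_e$ are measured, and the machine constants are known.
\end{assum}

\begin{assum}
\label{ass2}
The graph with an edge $\{i,k\}$ whenever $Y_{ik}\neq0$ is connected, $\det\bY\ne0$, and $\bY_{ii}\ne0$ for all $i$.
\end{assum}

The last two conditions hold whenever $\re\bY$ or $\im\bY$ is definite, since then $v^*\bY v\ne0$ for all $v\neq 0$. The losses and the angle differences are not restricted.

\medskip\noindent
\textbf{Problem Formulation:} Under Assumptions~\ref{ass1} and~\ref{ass2}, with $\bY$ known or unknown, construct a finite-dimensional observer driven by $(u,P_e,Q_e)$ such that $\tilde E(t)\to0$ and $\tilde\omega(t)\to0$.
\medskip

All our observers estimate the speeds with
\begin{equation}
\label{speed}
\dot{\hat\omega}_i=-D_i\hat\omega_i+P_i-d_iP_{ei},
\end{equation}
which gives $\tilde\omega_i(t)=e^{-D_it}\tilde\omega_i(0)$. This is the speed observer of \citep{BOBetal} with zero gain, also used in \citep{BOBsalient}. The difficulty lies in the voltages.

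%=====================================================================
\section{Main Result}
\label{sec3}

We first examine what excitation can and cannot do. We then establish the two structural properties announced in the introduction, and finally build the observers.

\subsection{The role of excitation}
\label{subsec31}

For $e\in\rea^n$ and $v_i:=e_ie^{\jj\delta_i}$ we have
\begin{equation}
\label{form}
e^\top Ne=v^*(\re\bY)v+\jj\,v^*(\im\bY)v ,
\end{equation}
where both quadratic forms on the right are real because $\bY$ is symmetric.

When $\delta$ is measured, the voltage equation is the linear system $\dot E=A(t)E+u$, with $A:=-\diag(1/\tau_i)+\diag(b_i)\im N$. Let $\Phi$ be its transition matrix. The signal $\Delta$ of \citep{BOBetal} is the determinant of the output of a stable linear filter driven by $C(t)\Phi(t)$, where $C$ is bounded.

\begin{lem}
\label{lem1}
Suppose that $H:=\diag(1/(\tau_ib_i))-\im\bY$ is positive definite. Then $\Phi$ decays exponentially, and $\Delta\in\mathcal L_2$ along every trajectory.
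\end{lem}

\begin{proof}
Along $\dot e=Ae$, identity \eqref{form} gives $\frac{d}{dt}\sum_i e_i^2/(2b_i)=-v^*Hv\le-\lambda_{\min}(H)\|e\|^2$. Hence $\Phi$, the filter output and its determinant all decay exponentially.
\end{proof}

The hypothesis holds for every inductive network, that is, whenever $\im\bY\preceq0$. On such networks the condition $\Delta\notin\mathcal L_2$ is never met. It is not needed either, because a copy of the voltage equation converges once $\delta$ and $\bY$ are given, as was noticed for the example of \citep{BOBetal}. The essential requirements of that design are therefore the angles and the network. If the network is unknown, excitation does become necessary.

\begin{lem}
\label{lem2}
Let $(\delta,0,E)$ be an equilibrium of \eqref{sys} for a constant $u$, with all $Q_{ei}>0$. Put $F_i:=\tau_ib_iQ_{ei}/E_i$ and $U:=\diag(E_i/F_i)$. Then $(\delta,0,F)$ is an equilibrium for the network $U\bY U$, with the same $u$, $\delta$, $P_e$ and $Q_e$.
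\end{lem}

\begin{proof}
We have $F\circ(UNUF)=E\circ(NE)$, so the powers agree. Moreover, $f(F,Q_e)=f(E,Q_e)$ by \eqref{local}.
\end{proof}

The congruence preserves Assumption~\ref{ass2} and the inertia of $\re\bY$ and $\im\bY$. The two equilibria differ unless $E_i^2=\tau_ib_iQ_{ei}$ for all $i$.

\subsection{False power flow solutions depend on the angles}
\label{subsec32}

The vector $V$ belongs to
\[
\calm:=\{V\in\com^n:\ V_1\in\rea,\ V_1>0,\ V_i\ne0\ \text{for all } i\},
\]
an open subset of $\rea^{2n-1}$. Functions on $\calm$ are also regarded as functions of $(E,\delta)$. The equation $\sigma(W)=s$ may have solutions $W\in\calm$ other than $V$. To study their magnitudes define, for $F\in\rea^n_{>0}$, the symmetric matrix
\[
K(F,s):=\diag(F)\,\bY\diag(F)-\diag(s).
\]
If all entries of $\zeta\in\com^n$ have modulus one, then
\begin{equation}
\label{ker}
\sigma(F\circ\zeta)=s\quad\Longleftrightarrow\quad K(F,s)\zeta=0 .
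\end{equation}
We call $V\in\calm$ \emph{regular} if the differential of $\sigma:\calm\to\com^n$ at $V$ is injective and $K(|V|,\sigma(V))$ has rank $n-1$.

\begin{lem}
\label{lem3}
Under Assumption~\ref{ass2} the following statements hold.
\begin{enumerate}
\item[(i)] The irregular points form a proper real algebraic subset of $\calm$.
\item[(ii)] Let $E,F\in\rea^n_{>0}$. If $\det K(F,\sigma(E\circ e^{\jj\delta}))=0$ for all $\delta$ in a nonempty open subset of $\rea^n$, then $F=E$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $y_i(V):=(\bY V)_i/V_i$, so that $\sigma_i=|V_i|^2y_i$ and
\begin{equation}
\label{Ky}
K(F,\sigma(V))=\diag(F)\big[\bY-\diag(\rho_iy_i(V))\big]\diag(F),\qquad \rho_i:=|V_i|^2/F_i^2 .
\end{equation}

Both claims are tested on a curve along which one term dominates each current. Fix a node $r$. By connectivity there is a bijection $\pi$ from the nodes to $\{0,\dots,n-1\}$ such that $\pi(r)=0$ and every other node has a neighbor with smaller $\pi$. For $i\ne r$ let $p(i)$ be the neighbor of $i$ with the smallest $\pi$, and set $p(r):=r$. Take $V_i=\lambda^{\pi(i)}$ and let $\lambda\downarrow0$. Since $\bY_{rr}\neq0$, we have for every $i$
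\begin{equation}
\label{dom}
(\bY V)_i=\bY_{ip(i)}V_{p(i)}\,(1+O(\lambda)).
\end{equation}
In particular $y_r\to\bY_{rr}$, and $|y_i|\to\infty$ for $i\ne r$.

(i) By \eqref{ker} the rank of $K(|V|,\sigma(V))$ is at most $n-1$, and by \eqref{Ky} it equals the rank of $\diag(V)\bY-\diag(\bY V)$. Irregularity is thus expressed by the vanishing of polynomial minors, and it suffices to find one regular point.

Take $r=1$, so that the curve lies in $\calm$. Write a tangent vector as $V\circ\xi$, with $\xi_1$ real. By \eqref{dom},
\[
\frac{d\sigma_i}{\sigma_i}=\bar\xi_i+\sum_k\frac{\bY_{ik}V_k}{(\bY V)_i}\,\xi_k\ \longrightarrow\ \bar\xi_i+\xi_{p(i)} .
\]
The limiting real-linear map is injective. Indeed, if it vanishes at $\xi$, its first component gives $2\xi_1=0$, and the others give $\xi_i=0$ in order of increasing $\pi$. So the differential is injective for small $\lambda$. Moreover, the minor of $\bY-\diag(y)$ obtained by deleting the first row and column equals $(1+o(1))\prod_{i\ne1}(-y_i)$, which is nonzero. Hence $V$ is regular for small $\lambda$.

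(ii) Freeze the constants $\rho_i:=E_i^2/F_i^2$ and consider the Laurent polynomial
\[
q(V):=\det\big[\bY-\diag(\rho_iy_i(V))\big].
\]
The function $\delta\mapsto q(E\circ e^{\jj\delta})$ is entire on $\com^n$. By \eqref{Ky} it vanishes on an open subset of $\rea^n$, hence identically. As $\delta$ ranges over $\com^n$, the vector $E\circ e^{\jj\delta}$ covers $(\com\setminus\{0\})^n$. Therefore $q\equiv0$.

Evaluate $q$ on the curve with an arbitrary root $r$, and divide each row $i\ne r$ by $-\rho_iy_i$. These rows tend to the corresponding unit vectors, so
\[
0=\frac{q(V)}{\prod_{i\ne r}(-\rho_iy_i)}\ \longrightarrow\ (1-\rho_r)\bY_{rr}.
\]
Thus $\rho_r=1$ for every $r$.
\end{proof}

We need three standard facts on semialgebraic sets, see \citep{BCR}.
\begin{itemize}
\item A discrete semialgebraic set is finite, and a semialgebraic subset of $\rea^a$ of dimension less than $a$ is Lebesgue null.
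\item The image of a set under a semialgebraic map has at most the dimension of the set, with equality if the fibers are finite.
\item Let $\mathcal G\subset\rea^a\times\rea^b$ be semialgebraic, with finite fibers over $\rea^a$. Up to a set of dimension less than $a$, the space $\rea^a$ is a finite union of connected open cells, over each of which $\mathcal G$ is a finite union of graphs of real-analytic maps.
\end{itemize}

\begin{lem}
\label{lem4}
Under Assumption~\ref{ass2} there is a null set $\mathcal Z\subset\calm$, depending only on $\bY$, such that the following holds for every $V\in\calm\setminus\mathcal Z$.
\begin{enumerate}
\item[(i)] The equation $\sigma(W)=\sigma(V)$ has at most $2^{2n-1}$ solutions $W\in\calm$, and all are regular.
\item[(ii)] For each solution with $|W|\ne|V|$ there is an analytic map $g$ from a neighborhood of $V$ to $\calm$ such that
\[
g(V)=W,\qquad \sigma(g(\cdot))=\sigma(\cdot),\qquad \frac{\partial|g|}{\partial\delta}(V)\ne0 .
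\]
\end{enumerate}
\end{lem}

\begin{proof}
The set $\mathcal I$ of irregular points has dimension at most $2n-2$ by Lemma~\ref{lem3}(i), and so does $\sigma(\mathcal I)$. The restriction of $\sigma$ to $\calm\setminus\mathcal I$ is locally injective, so its fibers are discrete and therefore finite. It follows that $\mathcal Z_1:=\sigma^{-1}(\sigma(\mathcal I))$ has dimension at most $2n-2$.

For $V\notin\mathcal Z_1$ all solutions are regular, and they are finite in number. After composing $\sigma$ with a generic linear map $\rea^{2n}\to\rea^{2n-1}$, they are nondegenerate solutions of $2n-1$ quadratic equations in $2n-1$ unknowns. B\'ezout's theorem gives (i).

Now apply the cell decomposition to $\mathcal G:=\{(V,W)\in\calm^2:V\notin\mathcal Z_1,\ \sigma(W)=\sigma(V)\}$. Consider one cell and one of its analytic maps $g$. If $|g(V)|=|V|$ on the whole cell, this map is irrelevant for (ii). Otherwise pick a point of the cell at which $F:=|g(V)|$ differs from $E:=|V|$.

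Suppose that $\partial|g|/\partial\delta$ vanished on the whole cell. Keeping $E$ fixed, we would have $|g|=F$ for all nearby $\delta$. By \eqref{ker}, $\det K(F,\sigma(E\circ e^{\jj\delta}))$ would vanish for these $\delta$, contradicting Lemma~\ref{lem3}(ii). So the analytic function $\partial|g|/\partial\delta$ is not identically zero on the connected cell, and its zero set is null.

Let $\mathcal Z$ be the union of these finitely many zero sets, of $\mathcal Z_1$, and of the complement of the cells in $\calm$.
\end{proof}

Finally, we need a test of whether given magnitudes are compatible with $s$. Let $K^{(i)}$ be the minor of $K(F,s)$ obtained by deleting row and column $i$, and define the polynomial
\begin{equation}
\label{res}
\mathcal R(F,s):=|\det K|^2+\sum_{i=2}^n\big(|K^{(i)}|^2-|K^{(1)}|^2\big)^2 .
\end{equation}
If $K$ has rank $n-1$ and $\zeta$ spans its kernel, then by symmetry $\adj K$ is a nonzero multiple of $\zeta\zeta^\top$. In that case $\mathcal R=0$ if and only if all entries of $\zeta$ have the same modulus. If the rank is smaller, then $\mathcal R=0$. In view of \eqref{ker}, we have $\mathcal R(E,s)=0$ along every trajectory.

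\subsection{Linear equations for the voltages without network parameters}
\label{subsec33}

The sensitivity of the powers to the voltages is
\begin{equation}
\label{J}
J:=\frac{\partial s}{\partial E}=\diag(NE)+\diag(E)N .
\end{equation}
Since $s$ is homogeneous of degree two in $E$, and $|J_{ik}|=E_iY_{ik}$ for $i\neq k$, the vector $e=E$ solves
\begin{equation}
\label{lin}
Je=2s,\qquad |J_{ki}|\,e_i-|J_{ik}|\,e_k=0\quad(i<k).
\end{equation}
For an arbitrary pair $(J,s)\in\com^{n\times n}\times\com^n$, let $M(J)$ be the real symmetric matrix defined by
\[
e^\top M(J)e=\|Je\|^2+\sum_{i<k}\big(|J_{ki}|e_i-|J_{ik}|e_k\big)^2,\qquad e\in\rea^n .
\]
If $M(J)\succ0$, the real least-squares solution of \eqref{lin} is $e=2M(J)^{-1}\re(J^*s)$. Let $\mathcal O$ be the open set of pairs for which $M(J)\succ0$ and this $e$ has positive entries. On $\mathcal O$ define the locally Lipschitz map
\begin{equation}
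\label{Xi}
\Xi(J,s):=\Big(e,\ \diag(e)^{-1}\big[J-\diag(s_i/e_i)\big]\Big).
\end{equation}

\begin{lem}
\label{lem5}
Under Assumption~\ref{ass2}, for all $E\in\rea^n_{>0}$ and all $\delta$, the pair $(J,s)$ given by \eqref{J} and \eqref{s} lies in $\mathcal O$, and $\Xi(J,s)=(E,N)$.
\end{lem}

\begin{proof}
Suppose $e^\top M(J)e=0$. Then $Y_{ik}(E_ke_i-E_ie_k)=0$ for all $i\ne k$, so $e$ is a multiple of $E$ by connectivity. Also $Je=0$. But $JE=2s\ne0$, because $\bY V\ne0$ and $V$ has no zero entry. Hence $e=0$ and $M(J)\succ0$. As $E$ solves \eqref{lin}, it is the least-squares solution. The formula for $N$ follows from \eqref{J} and $(NE)_i=s_i/E_i$.
\end{proof}

To gain access to $J$ we probe the system.

\begin{assum}
\label{ass3}
Times $0=t_0<t_1<\dots$ with $t_m\to\infty$ and amplitudes $\varepsilon_m\in(0,1]$ are given. With $T_m:=t_{m+1}-t_m$, the input on $[t_m,t_{m+1})$ is
\[
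u=u^0+\varepsilon_mw,\qquad w_i(t):=\sin\frac{2\pi i\,(t-t_m)}{T_m}.
\]
There is $R\ge1$ such that, from some time on, $1/R\le E_i\le R$, $\|u^0\|\le R$, and $u^0$ is Lipschitz with constant $R$.
\end{assum}

The nominal input $u^0$ may be constant or may come from a voltage regulator. The small parameter of the analysis is $\kappa_m:=T_m/\varepsilon_m$. For a vector signal $y$ define the matrix
\[
\calc_m[y]:=-\frac{2}{\varepsilon_mT_m}\int_{t_m}^{t_{m+1}}y(t)\,\dot w^\top(t)\,dt ,
\]
which is computed without differentiating $y$. The next estimate is a form of the usual demodulation argument of signal injection.

\begin{lem}
\label{lem6}
Let $\dot y=a(t)+\varepsilon_m\Gamma(t)w(t)$ on $[t_m,t_{m+1}]$, where $a$ and $\Gamma$ are Lipschitz with constant $\Lambda$. Then
\[
\|\calc_m[y]-\Gamma(t_{m+1})\|\le 2n\Lambda\kappa_m .
\]
\end{lem}

\begin{proof}
On the window, $w$ vanishes at both ends, $\int w=0$, $\int ww^\top=\frac{T_m}{2}I_n$ and $\|w\|^2\le n$. Integration by parts yields
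\[
\calc_m[y]-\Gamma(t_{m+1})=\frac{2}{\varepsilon_mT_m}\int[a-a(t_{m+1})]w^\top dt+\frac{2}{T_m}\int[\Gamma-\Gamma(t_{m+1})]ww^\top dt .
\]
The two terms are bounded by $\sqrt n\Lambda\kappa_m$ and $n\Lambda T_m$, and $T_m\le\kappa_m$.
\end{proof}

\subsection{Proposed state observers}
\label{subsec34}

\paragraph{Known network, no excitation.}
Let $F^1(0),\dots,F^\ell(0)$ be the distinct magnitude vectors $|W|$ of the solutions $W\in\calm$ of $\sigma(W)=s(0)$. For each of these candidates run
\begin{equation}
\label{bank}
\dot F^l=f(F^l,Q_e)+u,\qquad \dot\chi^l=-\chi^l+\mathcal R(F^l,s),\quad\chi^l(0)=0 .
\end{equation}
A candidate is discarded when its solution ceases to exist in $\rea^n_{>0}$. The estimate $\hat E(t)$ is a remaining candidate $F^l(t)$ with the smallest $\chi^l(t)$.

\begin{prop}
\label{pro1}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, with $\bY$ known, and let $V(0)$ lie outside the null set $\mathcal Z$ of Lemma~\ref{lem4}. Then $\ell\le2^{2n-1}$. There are at most $\ell-1$ proper affine subspaces of $\rea^n$, determined by $V(0)$, $u(0)$ and the model, with the following property. If $\omega(0)$ lies in none of them, the observer \eqref{speed}, \eqref{bank} has bounded states and satisfies
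\[
\tilde E(t)=0,\qquad \tilde\omega_i(t)=e^{-D_it}\tilde\omega_i(0)\qquad\text{for all }t>0 .
\]
In particular, for each input the excluded initial states form a null set.
\end{prop}

\begin{proof}
The bound on $\ell$ is Lemma~\ref{lem4}(i). When $F^l_i\ge1$ we have $\dot F^l_i\le-F^l_i/\tau_i+b_i|Q_{ei}|+|u_i|$. Hence $F^l$ is bounded, and so is $\chi^l$.

One candidate starts at $E(0)$. By \eqref{local} and uniqueness of solutions it equals $E(t)$ for all $t$, and its monitoring signal stays at zero. It remains to show that every other candidate has $\chi^l(t)>0$ for all $t>0$ at which it exists.

Let $F$ be such a candidate, with $F(0)=|W|\ne E(0)$, and let $g$ be given by Lemma~\ref{lem4}(ii). Suppose that its monitoring signal vanishes at some positive time. Since $\mathcal R\ge0$ is continuous, $\mathcal R(F(t),s(t))=0$ for all small $t\geq 0$.

The matrix $K(F(t),s(t))$ is then singular. It has rank $n-1$ at $t=0$, because $W$ is regular, and hence for all small $t$. Its kernel therefore varies continuously. By the discussion after \eqref{res}, the kernel is spanned by a continuous vector $\zeta(t)$ with $\zeta_1=1$ and all $|\zeta_i|=1$. Thus $W(t):=F(t)\circ\zeta(t)$ is a continuous curve in $\calm$ starting at $W$, and \eqref{ker} gives
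\[
\sigma(W(t))=s(t)=\sigma(g(V(t))).
\]
Since $\sigma$ is injective near the regular point $W$, we conclude that $F(t)=|g(V(t))|$ for small $t$. Taking the right derivative at $t=0$ gives
\begin{equation}
\label{affine}
\frac{\partial|g|}{\partial\delta}\,\omega(0)=f(F,Q_e)+u-\frac{\partial|g|}{\partial E}\big[f(E,Q_e)+u\big],
\end{equation}
with all terms evaluated at $t=0$. The matrix on the left is nonzero. Neither this matrix nor the right-hand side depends on $\omega(0)$. So \eqref{affine} confines $\omega(0)$ to a proper, possibly empty, affine subspace. There is one such subspace for each of the $\ell-1$ false candidates. The last claim follows from Fubini's theorem.
\end{proof}

\paragraph{Unknown network.}
Here we estimate $z:=(E,N,\omega)$, in which $N$ absorbs both the angles and the network. On each window of Assumption~\ref{ass3} run \eqref{speed} together with
\begin{equation}
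\label{copy}
\dot{\hat E}_i=-\frac{\hat E_i}{\tau_i}+b_i\im(\hat N\hat E)_i+u_i,\qquad
\dot{\hat N}_{ik}=-\jj(\hat\omega_i-\hat\omega_k)\hat N_{ik},\qquad \hat s:=\hat E\circ(\hat N\hat E).
\end{equation}
Write $J(z)$ for the right-hand side of \eqref{J}. Let $\Pi_m$ be the projection onto the ball of radius $\sqrt{\kappa_m}$ centered at the origin of $\com^{n\times n}$. At time $t_{m+1}$ compute
\begin{equation}
\label{Jhat}
\hat\beta_m:=J(\hat z(t_{m+1}^-))-\calc_m[\hat s],\qquad \hat J_m:=\calc_m[s]+\Pi_m(\hat\beta_m),
\end{equation}
and perform the reset
\begin{equation}
\label{reset}
(\hat E,\hat N)(t_{m+1}):=\Xi\big(\hat J_m,s(t_{m+1})\big).
\end{equation}
The reset is skipped if the argument of $\Xi$ is outside $\mathcal O$. The observer has $O(n^2)$ states.

The matrix $\hat\beta_m$ is the error that the demodulator makes on the model. Adding it back makes convergence exact at a finite probing frequency. The projection prevents a poor model from spoiling the estimate.

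\begin{prop}
\label{pro2}
Fix $R\geq 1$, the machine constants and a compact set $\mathbb Y$ of admittance matrices verifying Assumption~\ref{ass2}. There are $\kappa^\star,c^\star>0$ such that the following holds for every $\bY\in\mathbb Y$, every trajectory verifying Assumptions~\ref{ass1} and~\ref{ass3} with this $R$, and every initial condition of the observer \eqref{speed}, \eqref{copy}--\eqref{reset}.
\begin{enumerate}
\item[(i)] If $\limsup\kappa_m<\kappa^\star$, then
\[
\sup_{t\ge0}\,e^{Dt}\|\tilde z(t)\|<\infty,\qquad D:=\min_iD_i .
\]
\item[(ii)] Let $T_m=T$ and $\varepsilon_m=\varepsilon$, with $T/\varepsilon<\kappa^\star$. Suppose that the observer receives $s+\eta$ in place of $s$, where $\eta$ is Lebesgue measurable and $\|\eta(t)\|\le\bar\eta\le\varepsilon T/c^\star$. Then
\[
\limsup_{t\to\infty}\|\tilde z(t)\|\le \frac{c^\star\bar\eta}{\varepsilon T}.
\]
\end{enumerate}
If $\kappa_m\to0$, the conclusion of (i) holds for all $R$ and all networks verifying Assumption~\ref{ass2}, with one and the same observer and probing signal.
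\end{prop}

\begin{proof}
We treat both cases together. Put $\mu:=\bar\eta/(\varepsilon T)$ in case (ii), and $\mu=\bar\eta=0$ in case (i). Take $\kappa^\star\le1$ and $c^\star\ge1$, so that $\bar\eta\le\mu\le1$ and $T_m\le\kappa_m<\kappa^\star\le 1$ for large $m$. The constants $c,c_0,c_1,c_2$ below depend only on $R$, $\mathbb Y$ and the machine constants.

\emph{Preliminaries.} The plant satisfies the same equations as the observer does between resets:
\[
\dot z=\varphi(z)+\col(u,0,-d\circ P_e),\qquad
\dot{\hat z}=\varphi(\hat z)+\col\big(u,0,-d\circ(P_e+\re\eta)\big),
\]
where $\varphi$ is polynomial in real coordinates. As $E\circ(NE)$ does not involve $\omega$, there is a polynomial map $h$ such that
\begin{equation}
\label{sdot}
\dot s=h(z)+J(z)u^0+\varepsilon_mJ(z)w,\qquad
\dot{\hat s}=h(\hat z)+J(\hat z)u^0+\varepsilon_mJ(\hat z)w .
\end{equation}
On a window the moduli $|\hat N_{ik}|$ are constant, so $\hat E$ obeys a linear equation with bounded coefficients. The observer is thus defined for all $t\ge0$. Furthermore,
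\begin{equation}
\label{werr}
\|\tilde\omega(t)\|\le e^{-Dt}\|\tilde\omega(0)\|+c\bar\eta .
\end{equation}
From some time on, $z$, $\dot z$ and $\hat\omega$ are bounded by $c$.

Let $\mathcal K$ be the compact set of pairs $(J,s)$ generated by $E\in[1/R,R]^n$, arbitrary angles and $\bY\in\mathbb Y$. By Lemma~\ref{lem5}, $\mathcal K\subset\mathcal O$. Choose $\rho_0>0$ so that the closed $\rho_0$-neighborhood of $\mathcal K$ lies in $\mathcal O$. On this compact neighborhood $\Xi$ is bounded and Lipschitz.

\emph{Step 1: the observer enters a fixed bounded set.} Let $\beta_m:=J(z(t_{m+1}))-\calc_m[s]$, with the noise-free $s$. By \eqref{sdot} and Lemma~\ref{lem6}, $\|\beta_m\|\le c_1\kappa_m$ for large $m$. Since $\|\dot w\|\le2\pi n^{3/2}/T_m$, we also have $\|\calc_m[\eta]\|+\bar\eta\le c_0\mu$. Require
\[
\kappa^\star\le\min\{c_1^{-2},\rho_0^2/16\},\qquad c^\star\ge2c_0/\rho_0 .
\]
Then $\|\beta_m\|\le\sqrt{\kappa_m}$, so $\Pi_m(\beta_m)=\beta_m$, and \eqref{Jhat} gives
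\begin{equation}
\label{Jerr}
\hat J_m-J(z(t_{m+1}))=\Pi_m(\hat\beta_m)-\Pi_m(\beta_m)+\calc_m[\eta].
\end{equation}
Whatever the value of $\hat\beta_m$, the argument of $\Xi$ in \eqref{reset} is within $2\sqrt{\kappa_m}+c_0\mu\le\rho_0$ of the true pair, which belongs to $\mathcal K$. So for all large $m$ the reset takes place, and $\|\hat z(t_{m+1})\|\le c$.

Put $e_m:=\|(\tilde E,\tilde N)(t_m)\|$. The projection $\Pi_m$ is nonexpansive, so \eqref{Jerr} and Lemma~\ref{lem5} imply
\begin{equation}
\label{step1}
e_{m+1}\le c\,\big(\|\hat\beta_m-\beta_m\|+\mu\big).
\end{equation}

\emph{Step 2: the error contracts.} For large $m$ we have $\|\hat z(t_m)\|\le c$ and $T_m\le1$, so $\hat z$ and $\dot{\hat z}$ are bounded by $c$ on the whole window. There $\|\dot{\tilde z}\|\le c(\|\tilde z\|+\bar\eta)$, and Gronwall's inequality gives
\begin{equation}
\label{gron}
\|\tilde z(t)\|+\|\dot{\tilde z}(t)\|\le c\,\big(\|\tilde z(t_m)\|+\bar\eta\big),\qquad t_m\le t<t_{m+1}.
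\end{equation}
Apply Lemma~\ref{lem6} to $y=\hat s-s$, using left limits at $t_{m+1}$. By \eqref{sdot},
\[
\Gamma=J(\hat z)-J(z),\qquad a=h(\hat z)-h(z)+\Gamma u^0 .
\]
For $\psi\in\{h,J\}$ we have
\[
\frac{d}{dt}[\psi(\hat z)-\psi(z)]=\psi'(\hat z)\dot{\tilde z}+[\psi'(\hat z)-\psi'(z)]\dot z .
\]
Also $\|\Gamma\|\le c\|\tilde z\|$, and $u^0$ is bounded and Lipschitz. Hence, by \eqref{gron}, $a$ and $\Gamma$ are Lipschitz with constant $c(\|\tilde z(t_m)\|+\bar\eta)$. The lemma yields $\|\hat\beta_m-\beta_m\|\le c\kappa_m(\|\tilde z(t_m)\|+\bar\eta)$. Substituting in \eqref{step1},
\begin{equation}
\label{rec}
e_{m+1}\le c_2\kappa_m\big(e_m+\|\tilde\omega(t_m)\|\big)+c\mu .
\end{equation}
Reduce $\kappa^\star$ so that $c_2\kappa^\star e^{D}\le1/2$.

In case (i), \eqref{werr} and \eqref{rec} show that $x_m:=e^{Dt_m}e_m$ satisfies $x_{m+1}\le\frac12(x_m+\|\tilde\omega(0)\|)$ for large $m$. So $x_m$ is bounded, and \eqref{gron} extends the bound to all times. In case (ii) the same inequalities give $\limsup e_m\le c\mu$, and then $\limsup\|\tilde z(t)\|\le c\mu$. Enlarging $c^\star$ proves (ii).

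The last claim holds because the observer uses neither $R$ nor $\mathbb Y$, and $\mathbb Y$ may consist of a single matrix.
\end{proof}

\paragraph{Active power only.}
The real part of the first equation in \eqref{lin} is $(\re J)E=2P_e$. This suggests the estimate
\begin{equation}
\label{ponly}
\hat E(t):=2\,\calc_m[P_e]^{-1}P_e(t_{m+1}),\qquad t\in[t_{m+1},t_{m+2}),
\end{equation}
where the previous value is kept if the matrix is singular. Neither \eqref{ponly} nor \eqref{speed} uses $Q_e$, $u^0$ or $\bY$.

\begin{prop}
\label{pro3}
Let Assumption~\ref{ass3} hold. Suppose that $\re\bY\succeq0$ and that, from some time on, $P_{ei}\ge1/R$ for all $i$. There are $\kappa^\star,c^\star>0$, depending only on $R$, $\bY$ and the machine constants, such that $\bar\kappa:=\limsup\kappa_m<\kappa^\star$ implies
\[
\limsup_{t\to\infty}\|\tilde E(t)\|\le c^\star\bar\kappa
\]
for the estimate \eqref{ponly}. In particular, $\tilde E(t)\to0$ if $\kappa_m\to0$.
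\end{prop}

\begin{proof}
By \eqref{J} and \eqref{form}, for large $t$ and all $e\in\rea^n$,
\[
e^\top\diag(E)^{-1}(\re J)e=\sum_i\frac{P_{ei}}{E_i^2}e_i^2+v^*(\re\bY)v\ge R^{-3}\|e\|^2 .
\]
So the smallest singular value of $\re J$ is at least $R^{-4}$. By \eqref{sdot} and Lemma~\ref{lem6}, $\calc_m[P_e]$ is within $c_1\kappa_m$ of $\re J(z(t_{m+1}))$. If $c_1\kappa_m\le R^{-4}/2$, its smallest singular value is at least $R^{-4}/2$, and
\[
\tilde E(t_{m+1})=\calc_m[P_e]^{-1}\big(\re J(z(t_{m+1}))-\calc_m[P_e]\big)E(t_{m+1})
\]
has norm at most $c\kappa_m$. During the next window $E$ moves by at most $cT_{m+1}\le c\kappa_{m+1}$.
\end{proof}

We close the section with some comments.
\begin{itemize}
\item[(R1)] Proposition~\ref{pro1} also covers systems at rest. At an equilibrium, \eqref{affine} reduces to $f(F,Q_e)=f(E,Q_e)$, that is, to $(E_i-F_i)(E_iF_i-\tau_ib_iQ_{ei})=0$ for all $i$. If $V\notin\mathcal Z$, the observer is exact unless a false power flow solution meets all these conditions.

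\item[(R2)] Proposition~\ref{pro1} shows what the measurements determine, but its observer is not meant for large systems. It must find all solutions of a power flow problem at $t=0$. Moreover, \eqref{bank} may be unstable around the true voltages, so we claim no robustness for it.

\item[(R3)] The amplitude in Proposition~\ref{pro2} can be as small as desired if the frequency is raised in proportion. For instance, $T_m=(m+1)^{-1/2}$ and $\varepsilon_m=(m+1)^{-1/4}$ give a vanishing probing signal that needs no prior bound. The price is visible in the noise bound, which grows like $1/(\varepsilon T)$. In addition, the flux-decay model describes a real machine only over a limited bandwidth.

\item[(R4)] The angle differences are obtained as by-products. In Proposition~\ref{pro1} they are read from the kernel of $K(\hat E,s)$ whenever it is one-dimensional, which is the case for small $t$. In Proposition~\ref{pro2} one uses $N_{ii}=\bY_{ii}$, $N_{ik}N_{ki}=\bY_{ik}^2$ and, on each line, $N_{ki}/N_{ik}=e^{2\jj\delta_{ik}}$. If it is known that $|\alpha_{ik}|<\pi/2$, then $N$ determines $\bY$ and all $\delta_{ik}$ modulo $2\pi$.

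\item[(R5)] Unlike in \citep{BOBetal}, the rate of the speed observer cannot be tuned. In general this is unavoidable. If all $D_i=D$, adding the same multiple of $e^{-Dt}$ to every speed, and its integral to every angle, leaves $u$ and $s$ unchanged.
\end{itemize}

%=====================================================================
\section{A Two-Machine Example}
\label{sec4}

Consider the resistive--inductive network
\[
\bY=(1-\jj)L,\qquad L:=\frac12\begin{bmatrix}5&-3\\-3&5\end{bmatrix}\succ0 ,
\]
which is lossy and verifies Assumption~\ref{ass2}. With $\Sigma:=\diag(1,-1)$ we have $\Sigma L\Sigma L=4I_2$. For any $V$, the vector $W:=\frac12\Sigma L\bar V$ therefore satisfies
\[
\bar W\circ(LW)=\tfrac14(LV)\circ(\Sigma L\Sigma L\bar V)=\bar V\circ(LV),
\]
that is, $\sigma(W)=\sigma(V)$. Its magnitudes $F:=|W|$ are given by
\[
16F_1^2=25E_1^2+9E_2^2-30E_1E_2\cos\delta_{12},\qquad
16F_2^2=9E_1^2+25E_2^2-30E_1E_2\cos\delta_{12}.
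\]
Thus, at almost every state, the instantaneous powers do not determine the voltages. In agreement with Lemma~\ref{lem4}, the false magnitudes vary with $\delta_{12}$ whenever $\sin\delta_{12}\ne0$. Equation \eqref{affine} then holds for at most one value of $\omega_1(0)-\omega_2(0)$.

Now take $\tau_i=1$, $b_i=1/2$, $u_i=3$ and $P_i=4d_i$. The vectors $V=\col(2,2)$ and $W=\col(1,-1)$ both give $P_{ei}=Q_{ei}=4$. Both are equilibria with $\omega=0$, because the right-hand side of \eqref{local} equals $-2-1+3=0$ for the first and $-1-2+3=0$ for the second. They produce the same $(u,P_e,Q_e)$ for all times, and their voltages differ. Hence no observer based on Assumption~\ref{ass1} converges from both states, even with $\bY$ known. So ``almost every initial state'' cannot be replaced by ``every initial state'' in Proposition~\ref{pro1}, and the probing cannot simply be omitted in Proposition~\ref{pro2}.

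%=====================================================================
\section{Concluding Remarks and Future Research}
\label{sec5}

Under Assumption~\ref{ass2}, the voltages and speeds of the lossy flux-decay model can be observed without the rotor angles, and without other sensors in their place. For a known network this needs no excitation and works from almost every initial state. With sufficiently fast probing it works for an unknown network, along all trajectories that verify Assumption~\ref{ass3}.

The following questions are left open.
\begin{itemize}
\item Can the conclusion of Proposition~\ref{pro1} be reached, at least asymptotically, by an observer of polynomial size?
\item Is slow, persistently exciting probing enough when the network is unknown?
\item The threshold $\kappa^\star$ comes from a compactness argument, and we report no simulations. Its size for realistic grids, and its compatibility with exciter bandwidths and sensor noise, remain to be assessed.
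\end{itemize}

\begin{thebibliography}{99}

\bibitem[Baillieul and Byrnes(1982)]{BAIBYR}
Baillieul, J. and Byrnes, C.I. (1982).
Geometric critical point analysis of lossless power system models.
\emph{IEEE Transactions on Circuits and Systems}, 29(11), 724--737.

\bibitem[Bobtsov et~al.(2020a)]{BOBetal}
Bobtsov, A., Ortega, R., Nikolaev, N., and Schiffer, J. (2020a).
A globally convergent state observer for multimachine power systems with lossy lines.
arXiv:2005.01482.

\bibitem[Bobtsov et~al.(2020b)]{BOBfourth}
Bobtsov, A., Ortega, R., Nikolaev, N., Schiffer, J., and Lorenz-Meyer, M.N.L. (2020b).
State observation of power systems equipped with phasor measurement units: the case of fourth order flux-decay model.
arXiv:2004.06903.

\bibitem[Bobtsov et~al.(2024)]{BOBsalient}
Bobtsov, A., Ortega, R., Lorenz-Meyer, N., and Schiffer, J. (2024).
State observer for the fourth-order model of a salient pole synchronous generator with stator losses: known and partially unknown input cases.
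arXiv:2410.04854.

\bibitem[Bochnak et~al.(1998)]{BCR}
Bochnak, J., Coste, M., and Roy, M.-F. (1998).
\emph{Real Algebraic Geometry}. Springer.

\bibitem[Chong et~al.(2015)]{CHOetal}
Chong, M.S., Ne\v{s}i\'c, D., Postoyan, R., and Kuhlmann, L. (2015).
Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework.
\emph{IEEE Transactions on Automatic Control}, 60(9), 2336--2349.

\bibitem[Combes et~al.(2015)]{COMetal}
Combes, P., Jebai, A.K., Malrait, F., Martin, P., and Rouchon, P. (2015).
Adding virtual measurements by signal injection.
arXiv:1510.00338.

\bibitem[Kandivalasa and Netto(2026)]{KANNET}
Kandivalasa, A. and Netto, M. (2026).
Algebraic observability for power system dynamic state estimation.
arXiv:2611.28305.

\bibitem[Karafyllis and Jiang(2010)]{KARJIA}
Karafyllis, I. and Jiang, Z.-P. (2010).
Hybrid dead-beat observers for a class of nonlinear systems.
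arXiv:1005.3984.

\bibitem[Lorenz-Meyer et~al.(2020)]{LORetal}
Lorenz-Meyer, M.N.L., Bobtsov, A., Ortega, R., Nikolaev, N., and Schiffer, J. (2020).
PMU-based decentralized mixed algebraic and dynamic state observation in multi-machine power systems.
arXiv:2003.13996.

\bibitem[Ortega et~al.(2021)]{ORTetal}
Ortega, R., Bobtsov, A., Nikolaev, N., Schiffer, J., and Dochain, D. (2021).
Generalized parameter estimation-based observers: application to power systems and chemical-biological reactors.
\emph{Automatica}, 129. arXiv:2003.10952.

\bibitem[Yi et~al.(2018)]{YIetal}
Yi, B., Ortega, R., et~al. (2018).
On generation of virtual outputs via signal injection: application to observer design for electromechanical systems.
arXiv:1807.10178.

\bibitem[Zhao et~al.(2019)]{zhao19}
Zhao, J., G\'omez-Exp\'osito, A., Netto, M., et~al. (2019).
Power system dynamic state estimation: motivations, definitions, methodologies, and future work.
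\emph{IEEE Transactions on Power Systems}, 34(4), 3188--3198.

\end{thebibliography}
\end{document}
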